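\documentclass[journal, final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\hf}{\frac{1}{2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact Capacity of the Gaussian Primitive Relay Channel with
Correlated Noises Above an Explicit Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper determines the exact capacity, above an explicit rate
threshold, of the three-node Gaussian relay channel with correlated
noises and a digital relay-to-destination link. Let $h_{SR}^2$ be the
signal-to-noise ratio at the relay, and let the noise correlation
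satisfy $0<|\rho_z|<1$. It is proved that Gaussian compress-and-forward
achieves the capacity whenever its rate exceeds
$\hf\log_2(1+h_{SR}^2/\rho_z^2)$ by at least $2.5$ bits. A threshold of
this kind is necessary: for any positive link rate, the scheme is
strictly suboptimal when its rate is below $\hf\log_2(1+h_{SR}^2)$. The
capacity result also holds for an in-band full-duplex relay in the
special case $h_{SR}=0$. The converse couples two copies of the
destination noise through Langevin diffusions, driven first by
independent and then by opposite Brownian motions, and controls both the
entropy and the second moments of the coupling by one spectral measure.
\end{abstract}

\section{Introduction}

When a relay and a destination are exposed to a common interference,
their noises are correlated, and the relay can help by describing the
noise as well as the signal. Achievable rates for this Gaussian relay
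channel are computed in \cite{Zhang}. Zhou and Yu \cite{ZhouYu} prove
that the compress-and-forward scheme of \cite{CoverElGamal} comes within
$\hf\log_2 3$ bits of the cut-set bound at every correlation, whereas
decode-and-forward can lose an unbounded amount. Their result leaves
open whether the remaining gap is due to the scheme or to the bound.

The question is open even for the \emph{primitive} relay channel, in
which the relay reaches the destination over a separate digital link
\cite{Cover87,Kim07}. Its capacity is known when the cut-set bound is
tight, notably in the degraded and the reversely degraded cases
\cite{CoverElGamal,Zhang}, when the relay is strong enough to decode,
and when the correlation is exactly $\pm1$ \cite{Kim08}; see \cite{Guo}
for a recent account. Upper bounds below the cut-set bound are obtained
for independent noises in \cite{WBO,BWO}, and for general relay channels
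in \cite{EGN}. The case of a relay that observes only noise goes back to
\cite{AH}, with upper bounds in \cite{TU,EGN}. For Gaussian channels
these bounds leave a gap to the achievable rates. Compress-and-forward
is known to be optimal, strictly below the cut-set bound, for a class of
modulo-sum channels \cite{ARY}. A general capacity formula proposed in
\cite{Ponniah} is refuted in \cite{Shiu}.

This paper shows that, for the Gaussian primitive relay channel with
nonzero and imperfect noise correlation, compress-and-forward is exactly
optimal as soon as its rate passes an explicit threshold. The threshold
depends only on the source-to-relay gain and on the correlation. The
result covers the regime singled out in \cite{ZhouYu}, in which the
noises are highly correlated and the relay link is fast. There the
direct link may be weak or absent, and the cut-set bound exceeds the
capacity by up to half a bit. For the in-band channel of \cite{ZhouYu},
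the capacity is obtained when the relay observes only noise and the rate
is at least $2.5$ bits. Independent noises, and in-band relays that hear
the source, are not covered.

The converse introduces an auxiliary receiver, in the spirit of
\cite{GohariNair}, whose noise is coupled to the destination noise
conditionally on the codeword and the relay message. The use of
information-constrained couplings in relay converses is due to Bai, Wu
and \"Ozg\"ur \cite{BWO}, and self-couplings of this type are studied in
\cite{Zou}. The difficulty caused by correlation is that the relay
message changes the law of the destination noise. Given a bin index,
this law may consist of many distant clusters, and its variance says
little about it. The coupling constructed here is therefore controlled
by Fisher information alone. It is related to the reflection coupling of
diffusions \cite{LR}, and its entropy estimate is a spectral refinement
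of the argument of Stam \cite{Stam}. The spectral measure used for this
purpose also appears, for a different problem, in \cite{Abu}.

\section{Channel Model}

The relay and the destination observe
\begin{align}
Y_R &= h_{SR}X+Z_R, \label{modelR}\\
Y &= h_{SD}X+Z, \label{modelD}
\end{align}
where the gains are arbitrary real numbers and the source has unit
average power. The pairs $(Z_R,Z)$ are jointly Gaussian and i.i.d.\ in
time, with zero means, unit variances and correlation $\rho_z$. It is
assumed throughout that $0<|\rho_z|<1$. After $n$ channel uses, the
relay sends the destination an index $U$ taking at most $e^{nR_0}$
values. The capacity under the average error criterion is denoted by
$C$. Logarithms are natural unless bits are specified, and $\ent(\cdot)$
is differential entropy.

It is convenient to define
\begin{equation}
\alpha=\frac{h_{SR}}{\rho_z},\qquad \delta=h_{SD}-\alpha,\qquad
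\tau=\frac{1-\rho_z^2}{\rho_z^2}.
\end{equation}
The relay observation can then be written as
\begin{equation}\label{W}
Y_R/\rho_z=W+\sqrt{\tau}\,N,\qquad W=\alpha X+Z,
\end{equation}
where $N$ is standard Gaussian and independent of $(X,Z)$. With
\begin{equation}
S_0=1+h_{SD}^2,\quad S_1=S_0e^{2R_0},\quad S_2=S_0+\delta^2/\tau,
\end{equation}
the cut-set bound is $\overline{C}=\hf\log\min\{S_1,S_2\}$.

Compress-and-forward with a Gaussian input and Gaussian quantization
noise of variance $\q$ achieves $\min\{R_1(\beta),R_2(\beta)\}$
\cite{CoverElGamal,Kim07}, where $\beta=\rho_z^2/(1-\rho_z^2+\q)$ and
\begin{align}
R_1(\beta)&=\hf\log S_1+\hf\log(1-\tau\beta),\label{R1}\\
R_2(\beta)&=\hf\log(S_0+\delta^2\beta).\label{R2}
\end{align}
The two expressions meet at $\beta_c=(S_1-S_0)/(\tau S_1+\delta^2)$,
which gives the rate
\begin{equation}\label{RCF}
R_{CF}=\hf\log\frac{S_1S_2}{S_1+S_2-S_0}.
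\end{equation}

In the proofs, $X,Y,Z,\ldots$ denote blocks of length $n$. For random
vectors in $\mathbb{R}^n$, let $\ip{F}{G}=\frac1n\E[F^TG]$ and
$\|F\|^2=\ip{F}{F}$. For random $n\times n$ matrices, $F^TG$ is replaced
by its trace. The Euclidean norm is written $|\cdot|$.

\section{Exact Capacity Above a Threshold}\label{sec:main}

The parameter $\beta$ in (\ref{R1}) and (\ref{R2}) is the Fisher
information that the quantized observation carries about $W$. This
quantity is defined for an arbitrary relay mapping, and it is easy to
show that $R_1(\beta)$ is then still an upper bound. The main work is to
show that the tangent lines of $R_2$ are upper bounds as well, at every
point where $R_2$ is at least
\begin{equation}\label{Rth}
R_{th}=\hf\log\left(1+\frac{h_{SR}^2}{\rho_z^2}\right)+\hf\log 32 .
\end{equation}

\begin{theo}\label{thm:main}
For the Gaussian primitive relay channel (\ref{modelR})--(\ref{modelD})
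with $0<|\rho_z|<1$, any gains and any $R_0\ge0$,
\begin{equation}
R_{CF}\le C\le\max\{R_{CF},R_{th}\}.
\end{equation}
In particular, $C=R_{CF}$ whenever $R_{CF}\ge R_{th}$.
\end{theo}

The proof rests on the following lemma, which is established in
Section~\ref{sec:coupling}. Call a positive density $\mu$ on
$\mathbb{R}^n$ \emph{regular} if its score $s=\nabla\log\mu$ has the
form $s(z)=-cz+b(z)$, where $c>0$, and $b$ and each of its derivatives
are bounded. For a pair $(Z,Z')$ and a function $f$, write
$\Delta f=f(Z)-f(Z')$ and $\Delta Z=Z-Z'$.

\begin{lemma}\label{lem:coupling}
Let $\mu$ be regular, and let $J=\frac1n\int|s|^2\mu$. Let $J_0>0$,
$\Gamma\ge32$ and $\theta^2\le1/32$, and define
\[
V=\frac{(1-\theta^2)\Gamma}{J_0},\quad
g(z)=\theta\Gamma z+(1-\theta)\left(z+\frac{s(z)}{J_0}\right).
\]
There is an exchangeable pair $(Z,Z')$ with marginals $\mu$ such that
\begin{multline}\label{coupling}
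\log(2\pi eV)+\frac{\ip{\Delta Z}{\Delta g}}{V}-\frac2n\ent(Z|Z')\\
\le\log\Gamma+\frac{2\theta}{1+\theta}
+\frac{1-\theta}{1+\theta}\Big(1-\frac2\Gamma\Big)\frac{J-J_0}{J_0}.
\end{multline}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Fano's inequality, it suffices to bound $\frac1nI(X;Y,U)$. If
$\delta=0$, then $Y=W$ and $I(X;Y,U)=I(X;Y)\le nR_{CF}$. Assume
therefore that $\delta\ne0$.

\emph{Step 1: The Fisher information of the relay mapping.}
Let the relay replace its index by a uniformly random one with
probability $1/n$. This adds at most $1/n$ to the error probability. By
(\ref{W}), the function $p_u(w)=\Pr\{U=u|W=w\}$ is now the Gaussian
smoothing of a function bounded above and away from zero. Hence
$v_u=\nabla\log p_u$ and each of its derivatives are bounded. Put
\begin{equation}
v=v_U(W),\qquad \beta=\|v\|^2 .
\end{equation}
Since $\sum_u\nabla p_u=0$, we have $\E[v|X,Z]=0$. Thus $X$, $Z$ and $v$
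are mutually orthogonal.

Given $X=x$ and $U=u$, the density of $Z$ is proportional to
$e^{-|z|^2/2}p_u(\alpha x+z)$. It is regular, with score
\begin{equation}\label{score}
s(z)=-z+v_u(\alpha x+z).
\end{equation}
The average of its Fisher information $J$ over $(x,u)$ is
$\|v-Z\|^2=1+\beta$.

\emph{Step 2: The bound $R_1$.}
Gaussian integration by parts gives $\E[N|W,U]=\sqrt\tau\,v$, so that
$\|N-\sqrt\tau\,v\|^2=1-\tau\beta$. Therefore
\[
H(U|X,Y)=H(U|W)\ge I(U;N|W)\ge-\frac n2\log(1-\tau\beta).
\]
In particular $\tau\beta<1$, and
\begin{equation}\label{bound1}
I(X;Y,U)\le I(X;Y)+nR_0-H(U|X,Y)\le nR_1(\beta).
\end{equation}

\emph{Step 3: The tangent bound.}
Fix $\beta_0\ge0$ with $R_2(\beta_0)\ge R_{th}$, and set
\[
J_0=1+\beta_0,\quad
\Gamma=\frac{S_0+\delta^2\beta_0}{1+\alpha^2}\ge32,\quad
k=\alpha+\delta J_0 .
\]
Expanding $h_{SD}=\alpha+\delta$ shows that
\begin{align}
(\Gamma-1)(1+\alpha^2)&=\delta(\alpha+k),\label{id1}\\
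k^2&=\alpha^2+J_0(\Gamma-1)(1+\alpha^2).\label{id2}
\end{align}
By (\ref{id2}), $k^2>\Gamma\alpha^2$. Hence $\theta=\alpha/k$ is well
defined and satisfies $\theta^2\le1/32$.

Apply Lemma~\ref{lem:coupling} with these parameters to the conditional
law of $Z$, for each of the finitely many values of $(X,U)$. This yields
$Z'$ such that $(X,U,Z,Z')$ and $(X,U,Z',Z)$ have the same law. Define
the auxiliary receiver $W'=\alpha X+Z'$, and let $v'=v_U(W')$. Since
$(X,W',U)$ is distributed as $(X,W,U)$, the Markov chain $X\to W'\to U$
holds. Consequently,
\begin{align}
I(X;Y,U)&\le I(X;W')+I(X;Y|W',U)\nonumber\\
&\le\frac n2\log(1+\alpha^2)+\ent(\Xi)-\ent(Z|Z',X,U),\label{chain}
\end{align}
where $\Xi=Y-c_1W'-c_2v'$, with
\[
c_2=\frac{\delta}{k}=\frac{1-\theta}{J_0},\qquad
c_1=1+\theta(\Gamma-1)-c_2 .
\]

To evaluate $\|\Xi\|^2$, write
$\Xi=(h_{SD}-c_1\alpha)X+Z-c_1Z'-c_2v'$. Exchangeability and
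orthogonality give $2\ip{Z}{Z'}=2-\|\Delta Z\|^2$ and
$2\ip{Z}{v'}=-\ip{\Delta Z}{v-v'}$. By (\ref{score}), $c_1Z+c_2v=g(Z)$.
It follows that
\[
\|\Xi\|^2\le(h_{SD}-c_1\alpha)^2+(1-c_1)^2+c_2^2\beta
+\ip{\Delta Z}{\Delta g}.
\]
From (\ref{id1}),
\[
c_1-1=c_2\frac{\alpha k-1}{1+\alpha^2},\qquad
h_{SD}-c_1\alpha=c_2\frac{k+\alpha}{1+\alpha^2}.
\]
The sum of their squares is $c_2^2(1+k^2)/(1+\alpha^2)$, which equals
$c_2^2(J_0\Gamma-\beta_0)$ by (\ref{id2}). Thus
\begin{equation}\label{Xi}
\|\Xi\|^2\le c_2^2(J_0\Gamma+\beta-\beta_0)+\ip{\Delta Z}{\Delta g}.
\end{equation}
Comparison with a Gaussian density of variance $V$ gives
\[
\frac2n\ent(\Xi)\le\log(2\pi eV)+\frac{\|\Xi\|^2}{V}-1 .
\]
Insert (\ref{Xi}), note that $c_2^2J_0\Gamma/V=(1-\theta)/(1+\theta)$,
and use (\ref{coupling}) averaged over $(X,U)$. Then (\ref{chain})
becomes
\begin{multline}\label{bound2}
\frac1nI(X;Y,U)\\
\le R_2(\beta_0)+\frac{1-\theta}{1+\theta}\Big(1-\frac1\Gamma\Big)
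\frac{\beta-\beta_0}{2J_0}.
\end{multline}

\emph{Step 4: Combining the bounds.}
Choose $\beta_0\ge\beta_c$ such that
$R_2(\beta_0)=\max\{R_{CF},R_{th}\}$. If $\beta\le\beta_0$, then
(\ref{bound2}) bounds $\frac1nI(X;Y,U)$ by $R_2(\beta_0)$. If
$\beta>\beta_0$, then (\ref{bound1}) bounds it by $R_1(\beta_c)=R_{CF}$.
\end{IEEEproof}

\vspace{0.5em}
The hypothesis of Theorem~\ref{thm:main} can be checked directly from
the channel parameters.

\begin{corollary}\label{cor:regimes}
Let $0<|\rho_z|<1$. The capacity of the primitive channel equals
$R_{CF}$ in each of the following cases:
\begin{enumerate}
\item $1+h_{SD}^2\ge32(1+h_{SR}^2/\rho_z^2)$, with $R_0$ arbitrary;
\item $\overline{C}$ exceeds $\hf\log(1+h_{SR}^2/\rho_z^2)$ by at least
$3$ bits;
\item $h_{SR}\ne h_{SD}$, $R_0\ge\hf\log(64(1+2h_{SR}^2))$, and
$\rho_z\ge\rho_0$, where $\rho_0<1$ depends only on the two gains. The
same holds for $\rho_z\le-\rho_0$ if $h_{SR}\ne-h_{SD}$.
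\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By (\ref{RCF}), $R_{CF}\ge\hf\log S_0$, which gives the first case.
Also,
\begin{equation}\label{gap}
\overline{C}-R_{CF}=\hf\log\frac{S_1+S_2-S_0}{\max\{S_1,S_2\}}
<\hf\log2,
\end{equation}
which gives the second. In the third case, $S_1\ge64(1+\alpha^2)$ once
$\rho_z^2\ge\hf$. Moreover,
$S_2=S_0+(h_{SR}-\rho_zh_{SD})^2/(1-\rho_z^2)$ does not depend on $R_0$
and tends to infinity. Hence the second case applies.
\end{IEEEproof}

\vspace{0.5em}
The next corollary locates the boundary of the region where
compress-and-forward is optimal, to within $2.5+\log_2(1/|\rho_z|)$
bits. It also identifies the worst case for the cut-set bound.

\begin{corollary}\label{cor:sharp}
Consider primitive channels with $0<|\rho_z|<1$ and $R_0>0$, and let
$C_{SR}=\hf\log(1+h_{SR}^2)$. Then $C=R_{CF}$ if
$R_{CF}\ge C_{SR}+\hf\log(32/\rho_z^2)$, and $C>R_{CF}$ if
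$R_{CF}<C_{SR}$. The supremum of $\overline{C}-C$ over these channels is
exactly half a bit.
\end{corollary}

\begin{IEEEproof}
The first claim holds because $1+\alpha^2\le(1+h_{SR}^2)/\rho_z^2$. For
the second, decode-and-forward achieves $\min\{C_{SR},\hf\log S_1\}$
\cite{Kim07}, and $R_{CF}<\hf\log S_1$ because $S_1>S_0$. For the third,
(\ref{gap}) gives the upper bound. To approach it, fix
$h_{SR}\ne h_{SD}$, choose $R_0$ so that $S_1=S_2$, and let
$\rho_z\to1$. Then eventually $C=R_{CF}$, and (\ref{gap}) tends to half
a bit.
\end{IEEEproof}

\section{The Noise Coupling}\label{sec:coupling}

This section proves Lemma~\ref{lem:coupling}. By translating and scaling
$Z$, it may be assumed that $\mu$ has zero mean and that $J_0=1$.

\subsection{Construction}

Let $d=\log4$, and define $l$ and $L$ by
\begin{equation}
e^{-l}=\tfrac45(1+\theta),\qquad L=d+l .
\end{equation}
Since $\theta^2\le1/32$, we have $0<l<0.42$ and $L<1.81$. Draw
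$Z_0=Z_0'$ from $\mu$, and run the Langevin diffusions
\begin{align*}
dZ_t&=\tfrac12s(Z_t)\,dt+d\omega_t,\\
dZ'_t&=\tfrac12s(Z'_t)\,dt+d\omega'_t .
\end{align*}
The standard Brownian motions $\omega,\omega'$ are independent on
$[0,d]$. On $[d,L]$ their increments have correlation $-\kappa$, where
$0\le\kappa\le1$. The drift is Lipschitz, each process is stationary and
reversible with law $\mu$, and the pair is exchangeable. The coupling of
the lemma is $(Z,Z')=(Z_L,Z'_L)$ with $\kappa=1$. Values $\kappa<1$
serve only as an approximation.

Let $\cL=-(\nabla\cdot\nabla+s\cdot\nabla)$. This is a nonnegative
self-adjoint operator on $L^2(\mu)$ whose kernel consists of the
constants, and the diffusion has semigroup $P_t=e^{-t\cL/2}$
\cite{BGL}. Let $\cL$ act on each coordinate of a vector field, so that
$\ip{f}{\cL\tilde f}=\ip{\nabla f}{\nabla\tilde f}$ under $\mu$. The
identity map $\iota(z)=z$ satisfies $\cL\iota=-s$ and $\nabla\iota=I$.

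Define $\nu(d\lambda)$ to be $\lambda$ times the spectral measure of
$\iota$. Then
\[
\int d\nu=1,\quad\int\lambda\,d\nu=J,\quad
\int\lambda^2d\nu=\|\nabla s\|^2<\infty,
\]
and $\int\lambda^{-1}d\nu=\|\iota\|^2<\infty$. For $f=\psi(\cL)\iota$
and $\tilde f=\tilde\psi(\cL)\iota$, with $\psi$ and $\tilde\psi$ bounded
by a multiple of $1+\lambda$, we have
\begin{equation}\label{spec}
\ip{f}{\tilde f}=\int\frac{\psi\tilde\psi}{\lambda}\,d\nu,\qquad
\ip{\nabla f}{\nabla\tilde f}=\int\psi\tilde\psi\,d\nu .
\end{equation}
Taking $\tilde\psi=1$ gives $\frac1n\E[\nabla\cdot f]=\int\psi\,d\nu$.

If $\mu$ were Gaussian with variance $1/\lambda$ and $\kappa=1$, the
correlation coefficient of $Z_t$ and $Z'_t$ would be
\begin{equation}
r_t(\lambda)=\begin{cases}
e^{-\lambda t},& t\le d,\\
e^{-\lambda t}+e^{-\lambda(t-d)}-1,& t\ge d.
\end{cases}
\end{equation}
Write $r=r_L$ and $\varphi_a(\lambda)=\int_0^ae^{-t\lambda}dt$. Then
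$r(1)=\theta$, and
\begin{equation}\label{Phi}
\Phi\triangleq\frac{1-r}{\lambda}=\varphi_L+\varphi_l,\qquad
1+r=e^{-l\lambda}(1+4^{-\lambda}).
\end{equation}

For general $\mu$, It\^o's formula gives
\[
f(Z_t)=P_tf(Z_0)+\int_0^t\nabla P_{t-u}f(Z_u)\,d\omega_u,
\]
and likewise for $Z'_t$. Hence
\begin{multline}\label{cov}
\ip{f(Z_t)}{\tilde f(Z'_t)}
=\int\frac{\psi\tilde\psi}{\lambda}e^{-\lambda t}d\nu\\
-\kappa\int_d^t\ip{\nabla P_{t-u}f(Z_u)}{\nabla P_{t-u}\tilde f(Z'_u)}\,du,
\end{multline}
where the last term is absent for $t\le d$. The Cauchy--Schwarz
inequality and (\ref{spec}) now yield, for every $\kappa$,
\begin{equation}\label{covlow}
\ip{f(Z_t)}{f(Z'_t)}\ge\int\frac{\psi^2}{\lambda}\,r_t\,d\nu,
\end{equation}
with equality for $t\le d$.

\subsection{Conditional Entropy}

The first claim is that, for $\kappa=1$,
\begin{equation}\label{entropy}
\frac2n\ent(Z|Z')\ge\int\log\frac{2\pi e(1-r^2)}{\lambda}\,d\nu .
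\end{equation}

Suppose first that $\kappa<1$. Let $\eta(t)=\frac1n\ent(Z_t|Z'_t)$, which
differs from $\frac1n\ent(Z_t,Z'_t)$ by a constant. For $t\le d$,
reversibility shows that $(Z'_t,Z_t)$ is distributed as $(Z_0,Z_{2t})$.
By Girsanov's theorem and data processing, the average relative entropy
of $Z_{2t}$ given $Z_0$ with respect to $\mathcal N(Z_0,2tI)$ is at most
$nJt/4$. Hence
\[
\eta(t)\ge\hf\log(4\pi t)+\frac{\|Z_t-Z'_t\|^2}{4t}-\frac{Jt}{4}.
\]
By (\ref{cov}), $\|Z_t-Z'_t\|^2/(2t)\to1$ as $t\to0$. Since
$(1-r_t^2)/\lambda\le2t$, it follows that
\begin{equation}\label{init}
\liminf_{t\to0}\left[\eta(t)
-\hf\int\log\frac{2\pi e(1-r_t^2)}{\lambda}\,d\nu\right]\ge0 .
\end{equation}

Next we use the standard de Bruijn identity for diffusions (see, e.g.,
\cite{BKRS} for the underlying regularity). If a diffusion has a
constant nonsingular covariance $\Sigma$ and a smooth Lipschitz drift
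$b$, and starts with finite entropy and second moment, then the entropy
of its density $p_t$ grows at the rate
$\E[\nabla\cdot b]+\hf\E[(\nabla\log p_t)^T\Sigma\nabla\log p_t]$. Apply
this to the pair $(Z_t,Z'_t)$ on each of the two time intervals. With
$I_\pm=\|(\nabla_z\pm\nabla_{z'})\log p_t\|^2$, it gives
\begin{equation}\label{deBruijn}
\eta'(t)=\frac{1-\kappa_t}{4}I_++\frac{1+\kappa_t}{4}I_--J,
\end{equation}
where $\kappa_t=0$ for $t<d$ and $\kappa_t=\kappa$ for $t>d$.

Let $F=f(Z_t)\pm f(Z'_t)$. Expanding
$\|(\nabla_z\pm\nabla_{z'})\log p_t+F\|^2\ge0$ and integrating by parts
gives $I_\pm\ge4\int\psi\,d\nu-\|F\|^2$. By (\ref{covlow}),
\[
\|F\|^2\le2\int\frac{\psi^2}{\lambda}(1\pm r_t)\,d\nu,
\]
for the minus sign at all times, and for the plus sign when $t\le d$. In
these cases the choice $\psi=\lambda/(1\pm r_t)$ is admissible, and it
gives
\begin{equation}
I_\pm\ge2\int\frac{\lambda}{1\pm r_t}\,d\nu .
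\end{equation}
Substituting into (\ref{deBruijn}), and dropping $I_+$ when $t>d$, we
obtain
\begin{align*}
\eta'(t)&\ge\int\frac{\lambda r_t^2}{1-r_t^2}\,d\nu,&&t<d,\\
\eta'(t)&\ge\int\frac{\lambda r_t}{1-r_t}\,d\nu
-\frac{1-\kappa}{2}\Big(J+\frac1d\Big),&&t>d.
\end{align*}
The second line uses $\lambda/(1-r_t)\le\lambda+1/d$. In each line the
integrand equals $\hf\partial_t\log(1-r_t^2)$. Integrating in $t$ and
using (\ref{init}) proves (\ref{entropy}) up to an error of order
$1-\kappa$.

Finally, let $\kappa\to1$. The law of $(Z_L,Z'_L)$ converges weakly
because the drift is Lipschitz, and its marginals do not change. Mutual
information is lower semicontinuous, so (\ref{entropy}) holds at
$\kappa=1$.

\subsection{Second Moments}

From now on $\kappa=1$. Since $J_0=1$, the field $g$ equals
$\gamma(\cL)\iota$, where
$\gamma(\lambda)=\theta\Gamma+(1-\theta)(1-\lambda)$. For $0<t\le l$,
define the random matrices
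\begin{align*}
\xi_t&=\nabla P_t\iota(Z_{L-t})-\nabla P_t\iota(Z'_{L-t}),\\
\zeta_t&=\nabla P_t(\iota+s)(Z_{L-t})-\nabla P_t(\iota+s)(Z'_{L-t}).
\end{align*}
For an exchangeable pair,
$\ip{\Delta f}{\Delta\tilde f}
=2\ip{f}{\tilde f}-2\ip{f(Z)}{\tilde f(Z')}$.
Applying this identity to both inner products in (\ref{cov}) gives
\begin{multline}\label{moment}
\ip{\Delta Z}{\Delta g}=2\int\Phi\gamma\,d\nu\\
-\int_0^l\ip{\xi_t}{\theta\Gamma\xi_t+(1-\theta)\zeta_t}\,dt .
\end{multline}
The last term vanishes when $\mu$ is Gaussian. To bound it in general,
put $x=t(1-\lambda)$. By (\ref{spec}),
\begin{align*}
\|\xi_t\|^2&\le4\|\nabla P_t\iota-e^{-t/2}I\|^2
=4\int e^{-t}(e^{x/2}-1)^2d\nu,\\
\|\zeta_t\|^2&\le4\|\nabla P_t(\iota+s)\|^2
=\frac4{t^2}\int e^{-t}x^2e^x\,d\nu .
\end{align*}
Since $x\le l<0.42$, the following inequalities hold:
\begin{align*}
(e^{x/2}-1)^2&\le e^x-1-x,\\
4(e^{x/2}-1)^2&\le x(e^x-1),\\
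x^2e^x&\le\tfrac54\,x(e^x-1).
\end{align*}
They follow, respectively, from $e^{x/2}\ge1+x/2$, from
$|\tanh(x/4)|\le|x|/4$, and from the monotonicity of $x/(1-e^{-x})$.

Define two nonnegative functions of $\lambda$, both nondecreasing in
$a$:
\begin{align*}
B_a&=\int_0^ae^{-t}(e^x-1-x)\,dt,\\
D_a&=\int_0^ae^{-t}\frac{x(e^x-1)}{t}\,dt
=(1-\lambda)\big(\varphi_a(\lambda)-\varphi_a(1)\big).
\end{align*}
Let $\theta^\pm=\max\{\pm\theta,0\}$. Using
$|\ip{\xi_t}{\zeta_t}|\le\|\xi_t\|^2/t+t\|\zeta_t\|^2/4$ in
(\ref{moment}), we arrive at
\begin{multline}\label{moment2}
\ip{\Delta Z}{\Delta g}\\
\le\int\Big[2\Phi\gamma+4\theta^-\Gamma B_l
+\tfrac94(1-\theta)D_l\Big]d\nu .
\end{multline}

\subsection{A Scalar Inequality}

Let
\[
\ell(\lambda)=\frac{2\Phi\gamma}{V}-\log\frac{1-r^2}{\lambda(1-\theta^2)}.
\]
By (\ref{entropy}) and (\ref{moment2}), the left side of
(\ref{coupling}) is at most
\begin{equation}\label{total}
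\log\Gamma+\int\left[\ell
+\frac{4\theta^-\Gamma B_l+\frac94(1-\theta)D_l}{V}\right]d\nu .
\end{equation}
From $\Phi(1)=1-\theta$ and $\Phi'(1)=-r'(1)-(1-\theta)$, one finds
\[
\ell(1)=\frac{2\theta}{1+\theta},\qquad
\ell'(1)=\frac{1-\theta}{1+\theta}\Big(1-\frac2\Gamma\Big).
\]
Recall that $\nu$ is a probability measure with mean $J$. The lemma
therefore follows if the integrand of (\ref{total}) is at most
$\ell(1)+\ell'(1)(\lambda-1)$ for all $\lambda>0$.

Write $\cB f=f(\lambda)-f(1)-f'(1)(\lambda-1)$. Then $\cB\Phi=B_L+B_l$
and $\cB[(1-\lambda)\Phi]=D_L+D_l$. In view of (\ref{Phi}) and
$B_l\le B_L$, it suffices to prove that
\begin{equation}\label{scalar}
K\triangleq\frac{2\theta^+}{1-\theta^2}\cB\Phi-\cB\log\Phi
+\frac{2D_L+\frac{17}4D_l}{(1+\theta)\Gamma}\le G,
\end{equation}
where $G=\cB\log(1+4^{-\lambda})$.

The function $G''$ is positive and decreasing on $\lambda\ge0$, with
$G''(1)>0.3$, and $G(3)>0.34$. Put $y=|\lambda-1|$. For $\lambda>1$, the
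ratio $G/y^2$ decreases and $G/y$ increases. Hence
\begin{equation}\label{Glow}
G\ge\begin{cases}
0.15\,y^2,&\lambda\le1,\\
0.085\,y^2,&1\le\lambda\le3,\\
0.17\,y,&\lambda\ge3.
\end{cases}
\end{equation}

Next, $(\log\Phi)''(\lambda)$ is the variance of a random variable $T$
with density proportional to
$(1_{[0,L]}+1_{[0,l]})(t)\,e^{-\lambda t}$. This density is
nonincreasing, so $T$ is the product of a uniform variable on $[0,1]$
and an independent nonnegative variable. Thus $(\E T)^2\le\frac34\E T^2$,
that is,
\begin{equation}\label{khin}
(\log\Phi)''\ge\frac{\Phi''}{4\Phi}.
\end{equation}
Note also that $2\theta^+/(1-\theta^2)<0.365$ and $(1+\theta)\Gamma>26$.

\emph{Case $\lambda\le1$.} The power series of $B_a$ and $D_a$ in $y$
start at $y^2$ and have nonnegative coefficients. Hence
\[
B_a\le\big(a-2+(2+a)e^{-a}\big)y^2,\quad
D_a\le(a-1+e^{-a})\,y^2 .
\]
If $\theta\le0$, then $l<0.42$ and $L<1.81$ give
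$K\le(2.28/26)\,y^2\le0.09\,y^2$. If $\theta>0$, then $l\le\log\frac54$
and $L\le\log5$. Thus $\Phi\le L+l<1.84$, and (\ref{khin}) gives
$\cB\log\Phi\ge0.135\,\cB\Phi$. Consequently,
\[
K\le\Big(0.23\times0.334+\frac{1.72}{32}\Big)y^2\le0.14\,y^2 .
\]

\emph{Case $\lambda\ge1$.} Here $\Phi\le1-\theta$, so (\ref{khin}) gives
$\cB\log\Phi\ge\cB\Phi/(4(1-\theta))$. For $\theta\ge0$,
\[
\frac{2\theta}{1-\theta^2}-\frac1{4(1-\theta)}
=\frac{7\theta-1}{4(1-\theta^2)}<0.062 .
\]
Hence, for either sign of $\theta$,
\[
K\le0.062\,(B_L+B_l)+\frac{2D_L+\frac{17}4D_l}{26}.
\]
With $m_j(a)=\int_0^at^je^{-t}dt$, we have
\begin{align*}
B_a&\le\min\{m_2(a)y^2/2,\;m_1(a)y\},\\
D_a&\le\min\{m_1(a)y^2,\;m_0(a)y\}.
\end{align*}
The numbers $(m_0,m_1,m_2)$ are at most $(0.837,0.541,0.545)$ at
$a=1.81$, and at most $(0.343,0.068,0.019)$ at $a=0.42$. This gives
\[
K\le\min\{0.071\,y^2,\;0.16\,y\}.
\]

In both cases (\ref{Glow}) implies (\ref{scalar}). This completes the
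proof of Lemma~\ref{lem:coupling}.\hfill\IEEEQED

\section{In-Band Relay That Observes Only Noise}

In the full-duplex model of \cite{ZhouYu}, the digital link is absent
and (\ref{modelD}) is replaced by
\begin{equation}\label{inband}
Y=h_{SD}X+h_{RD}X_R+Z,
\end{equation}
where $X_R$ has unit average power and is a strictly causal function of
$Y_R$. The compress-and-forward rate of this channel
\cite[Corollary~1]{ZhouYu} is (\ref{RCF}) with
$S_1=1+h_{SD}^2+h_{RD}^2$. An in-band relay may also transmit analog
signals, so Theorem~\ref{thm:main} does not apply. When the relay hears
the interference but not the source, Lemma~\ref{lem:coupling} still
gives the capacity.

\begin{theo}\label{thm:inband}
For the full-duplex channel (\ref{modelR}), (\ref{inband}) with
$h_{SR}=0$ and $0<|\rho_z|<1$, the capacity equals the
compress-and-forward rate whenever that rate is at least $2.5$ bits.
\end{theo}

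\begin{IEEEproof}
Let $\sigma^2=1-\rho_z^2$, and write $Z=\rho_zZ_R+\sigma N_0$ with $N_0$
standard Gaussian and independent of $Z_R$. Then
\[
Y=h_{SD}X+\tilde Z,\quad \tilde Z=A+\sigma N_0,\quad
A=\rho_zZ_R+h_{RD}X_R,
\]
where $X$, $A$ and $N_0$ are independent. Let $s$ be the score of
$\tilde Z$, let $J=\|s(\tilde Z)\|^2$, and put $\beta=J-1$. Here
$\alpha=0$ and $\delta=h_{SD}$, and $R_1$, $R_2$ and $\beta_c$ are
defined with the present value of $S_1$.

Strict causality and the chain rule give $\ent(A)=\ent(\rho_zZ_R)$.
Since $\E[N_0|\tilde Z]=-\sigma s(\tilde Z)$,
\[
\ent(\tilde Z)-\ent(A)=I(N_0;\tilde Z)\ge-\frac n2\log(1-\sigma^2J).
\]
At each time the three terms in (\ref{inband}) are independent, so
$\ent(Y)\le\frac n2\log(2\pi eS_1)$. As
$(1-\sigma^2J)/\rho_z^2=1-\tau\beta$, it follows that
$I(X;Y)\le nR_1(\beta)$. This proves the converse if $\beta\ge\beta_c$.

For the other case, suppose first that $A$ is bounded, so that
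$\tilde Z$ has a regular density. Apply Lemma~\ref{lem:coupling} with
$\theta=0$, $J_0=1+\beta_c$ and
$\Gamma=1+h_{SD}^2J_0=e^{2R_{CF}}\ge32$, taking the pair
$(\tilde Z,\tilde Z')$ independent of $X$. Let
$\Xi=Y-\tilde Z'-s(\tilde Z')/J_0$. Then
\[
I(X;Y)\le I(X;Y|\tilde Z')\le\ent(\Xi)-\ent(\tilde Z|\tilde Z'),
\]
and exchangeability gives
\[
\|\Xi\|^2\le h_{SD}^2+J/J_0^2+\ip{\Delta\tilde Z}{\Delta g}.
\]
This is (\ref{Xi}) with $c_2=1/J_0$ and $\beta_0=\beta_c$. The
computation leading to (\ref{bound2}) therefore gives
\begin{equation}\label{additive}
\frac1nI(X;Y)\le R_{CF}+\Big(1-\frac1\Gamma\Big)\frac{J-J_0}{2J_0}.
\end{equation}

The derivation of (\ref{additive}) uses only the independence of $X$,
$A$ and $N_0$ and the power constraint on $X$. For unbounded $A$, apply
it to the law of $A$ conditioned on $|A|\le M$, and let $M\to\infty$.
The Fisher information converges by dominated convergence, since by
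convexity its integrand is bounded by a multiple of the mixture, over
$A$, of the Gaussian Fisher integrands. The mutual information is lower
semicontinuous. Thus (\ref{additive}) holds in general, and it proves
the converse if $\beta\le\beta_c$.
\end{IEEEproof}

\section{Numerical Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} for five primitive
channels. The column $R_{DF}$ is the better of decode-and-forward and
direct transmission. The first two rows use the source gains of the
first example in \cite{ZhouYu}. Their link rate is chosen so that
$S_1=S_0+10^6$, which makes $R_{CF}$ equal to the rate computed there.
The third row has a strong direct link and moderate correlation. The
fourth has no direct link, and in the fifth the relay observes only
noise. In every row $R_{CF}\ge R_{th}$, so $R_{CF}$ is the capacity, and
the entire gap to $\overline{C}$ is due to the cut-set bound.

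\begin{table}[t]
\centering
\caption{Capacity of five primitive channels (rates in bits)}
\label{tab}
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{cccccccc}
\toprule
$h_{SD}$&$h_{SR}$&$\rho_z$&$R_0$&$R_{DF}$&$R_{th}$&$C$&$\overline{C}$\\
\midrule
$10$&$100$&$0.995$&$6.64$&$6.64$&$9.15$&$9.39$&$9.82$\\
$10$&$100$&$-0.995$&$6.64$&$6.64$&$9.15$&$9.53$&$9.97$\\
$\sqrt{1000}$&$1$&$-0.5$&$1$&$4.98$&$3.66$&$5.15$&$5.21$\\
$0$&$1$&$0.999$&$4$&$0.50$&$3.00$&$3.70$&$4.00$\\
$\sqrt{10}$&$0$&$0.95$&$2$&$1.73$&$2.50$&$3.04$&$3.35$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the Gaussian primitive relay channel with $0<|\rho_z|<1$,
compress-and-forward achieves the capacity whenever its rate is at least
$\hf\log_2(1+h_{SR}^2/\rho_z^2)+2.5$ bits. The same holds for an in-band
relay with $h_{SR}=0$. The constant $2.5$ has not been optimized. This
paper does not determine the capacity below the threshold, where other
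strategies can be better, or the capacity of the in-band channel with
$h_{SR}\ne0$.

\end{document}
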